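\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{array}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\odet}{\mathrm{opt}_{\mathrm{det}}}
\newcommand{\oran}{\mathrm{opt}_{\mathrm{ran}}}
\newcommand{\sdp}{\mathrm{sdp}}

\begin{document}
\title{Multiclass Minimax Classification from Means and Covariances: Exact Risk and Optimal Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can one classify when only the mean and covariance of each class are known? For two classes, the minimax probability machine gives the best deterministic rule. This paper treats any number of classes. We express the worst-case Bayes error as the value of a semidefinite program (SDP), closing the gap between the bounds of Frigyik and Gupta. We then show that an SDP with one quadratic constraint per class and per pair of classes yields a deterministic classifier whose worst-case error is at most twice that of any classifier. Voting among binary minimax probability machines can instead lose a factor proportional to the number of classes. The factor two is optimal: every smaller constant is NP-hard for the largest class error, and hard under the Unique Games Conjecture for the average error. For randomized classifiers, a factor $1+\delta$ is attainable in time $L^{O(1/\delta)}$ on inputs of length $L$, and the order of this exponent is optimal under the Gap Exponential Time Hypothesis. All hardness results hold for diagonal covariances.
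\end{abstract}

\begin{IEEEkeywords}
Minimax probability machine, Bayes error, moment ambiguity, quadratic constraints, semidefinite programming, hardness of approximation.
\end{IEEEkeywords}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

Many classifiers see their training data only through class means and covariances. Linear and quadratic discriminant analysis are the classical examples. Their optimality rests on a Gaussian model, and other distributions with the same moments can have far larger error \cite{FriG12}. A guarantee that uses only the moments must hold for every distribution consistent with them.

This raises two questions: what is the smallest error that can be guaranteed, and can a classifier attaining it be computed? Earlier work follows three lines.
\begin{itemize}
\item[(i)] The minimax probability machine (MPM) of Lanckriet et al.\ \cite{LanEBJ02} finds, by second-order cone programming, the hyperplane that minimizes the larger of two worst-case class errors. For two classes, quadratic and convex decision regions do no better \cite{KitMN08}. Multiclass versions combine binary machines \cite{HoiL04} or optimize pairwise error criteria over linear scores \cite{KitMN07}.

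\item[(ii)] Frigyik and Gupta \cite{FriG12} study the largest Bayes error consistent with the moments. They bound it from below by placing mass from the classes at one common point. For two classes, they bound it from above using linear decision boundaries. These bounds do not meet.

\item[(iii)] Minimax classifiers for general feature expectations \cite{FarT16,FatLAZ16,MazZP20} are derived by convex duality. The duals range over all inputs and subsets of labels, and are computed on a finite set of inputs, typically the training sample.
\end{itemize}
To our knowledge, neither the complexity of the multiclass problem on $\R^n$ nor an efficient constant-factor approximation for it has been established.

\begin{table*}[t]
\centering
\caption{Guarantees for classification with known class means and covariances.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|p{3.2cm}|p{3.3cm}|p{4cm}|p{5.3cm}|}
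\hline
& \textbf{Lanckriet et al.\ \cite{LanEBJ02}} & \textbf{Frigyik and Gupta \cite{FriG12}} & \textbf{This paper}\\
\hline
\textbf{Number of classes} & Two & Any (lower bound), two (upper bound) & Any\\
\hline
\textbf{Worst-case Bayes error} & Upper bound & Lower and upper bounds & Exact value\\
\hline
\textbf{Deterministic rules} & Optimal hyperplane & Hyperplanes & Factor $2$, with matching hardness\\
\hline
\textbf{Randomized rules} & -- & -- & Factor $1+\delta$ in time $L^{O(1/\delta)}$, with matching conditional hardness\\
\hline
\end{tabular}
\end{table*}

We answer both questions (Table~\ref{tab:comparison}). The error of each class is bounded pointwise by a quadratic function, whose expectation is fixed by the moments. The requirement that these bounds come from a single classifier becomes a family of quadratic constraints (QCs), and hence a semidefinite program (SDP). We make three contributions.
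\begin{itemize}
\item We characterize the attainable vectors of worst-case class errors and determine the worst-case Bayes error (Theorem~\ref{thm:exact}).
\item We construct, in polynomial time, a deterministic classifier within a factor $2$ of optimal and a randomized one within any fixed factor $1+\delta$ (Theorem~\ref{thm:approx}). The comparison is with all measurable classifiers.
\item We show that both guarantees are the best possible under standard complexity assumptions (Theorem~\ref{thm:hard}). For deterministic rules and the MPM criterion, the only assumption is $\mathrm{P}\ne\mathrm{NP}$.
\end{itemize}

Section~\ref{sec:pre} defines the problem and recalls moment duality. Section~\ref{sec:main} states the main results, and Section~\ref{sec:app} uses them to assess existing classifiers. Section~\ref{sec:conc} lists remaining questions. Longer proofs are in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
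\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$ and $(a)^+=\max\{a,0\}$. The $i$th unit vector is $e_i$, and $\mathbf 1_S$ is the indicator vector of a set $S$. The space of symmetric matrices of order $n$ is $\mathbb S^n$, with semidefinite order $\succeq$. For $x\in\R^n$, put $\bar x=[x^\top,1]^\top$. The matrix $E=e_{n+1}e_{n+1}^\top$ satisfies $\bar x^\top E\bar x=1$. By scaling and continuity,
\begin{align}\label{eq:psd}
\bar x^\top Q\bar x\ge0\ \ \forall x\in\R^n\quad\Longleftrightarrow\quad Q\succeq0 .
\end{align}

\subsection{Minimax Classification}
There are $K\ge2$ classes. Class $k$ has mean $\mu_k\in\R^n$ and covariance $\Sigma_k\succ0$, and $\mathcal P_k$ is the set of all distributions on $\R^n$ with these moments. Define
\begin{align*}
\Omega_k&=\begin{bmatrix}\Sigma_k+\mu_k\mu_k^\top&\mu_k\\ \mu_k^\top&1\end{bmatrix}\succ0,\\
d_k(x)^2&=(x-\mu_k)^\top\Sigma_k^{-1}(x-\mu_k).
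\end{align*}

A \emph{classifier} is a Borel map $h$ from $\R^n$ to the probability vectors on $[K]$. It outputs label $k$ with probability $h_k(x)$, and it is \emph{deterministic} if every $h_k(x)$ is $0$ or $1$. A \emph{linear machine} outputs the smallest index that maximizes affine scores $f_1(x),\dots,f_K(x)$.

\begin{defi}[Worst-case errors]
The worst-case error of $h$ on class $k$ is
\begin{align*}
\eps_k(h)=\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[1-h_k(x)].
\end{align*}
A \emph{criterion} $J$ is either $J_{\max}(\eps)=\max_k\eps_k$ or $J_\pi(\eps)=\sum_k\pi_k\eps_k$, where $\pi$ is a vector of positive prior probabilities. The infimum of $J(\eps(h))$ over all classifiers is $\oran(J)$, and the infimum over deterministic classifiers is $\odet(J)$.
\end{defi}

The multiclass MPM problem is to find $\odet(J_{\max})$. The quantity studied in \cite{FriG12} is the worst-case Bayes error
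\begin{align*}
B(\pi)=\sup_{\mathbb P_1\in\mathcal P_1,\dots,\mathbb P_K\in\mathcal P_K}\ \inf_h\ \sum_k\pi_k\mathbb E_{\mathbb P_k}[1-h_k(x)].
\end{align*}

\subsection{Moment Duality}
The following classical fact underlies generalized Chebyshev inequalities. Appendix~\ref{app:dual} includes a short proof.

\begin{prop}[Quadratic majorants \cite{Isi62,VanBC07}]\label{prop:dual}
For every bounded Borel function $\psi:\R^n\to\R$,
\begin{align*}
\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[\psi]
=\min_{Q\in\mathbb S^{n+1}}\{\Tr(\Omega_kQ):\bar x^\top Q\bar x\ge\psi(x)\ \forall x\}.
\end{align*}
\end{prop}

It allows us to bound the error from below by inspecting a classifier at finitely many points.

\begin{lem}[Test points]\label{lem:points}
Suppose that $z_1,\dots,z_m\in\R^n$ and $s_1,\dots,s_m\ge0$ satisfy $\sum_is_i(z_i-\mu_k)(z_i-\mu_k)^\top\preceq\Sigma_k$. Then every classifier satisfies
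\begin{align*}
\eps_k(h)\ge\frac{\sum_is_i\,(1-h_k(z_i))}{1+\sum_is_i}.
\end{align*}
In particular, for $\eta>0$,
\begin{align}\label{eq:onepoint}
d_k(z)^2\le\eta\quad\Longrightarrow\quad\eps_k(h)\ge\frac{1-h_k(z)}{1+\eta}.
\end{align}
\end{lem}
\begin{IEEEproof}
Given in Appendix~\ref{app:dual}.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minimax Classification via Quadratic Constraints}\label{sec:main}
We first give an exact SDP, then round its polynomial-size relaxations, and finally show that the resulting guarantees cannot be improved.

\subsection{QCs for Sets of Classes}
At any input, the error probabilities of the labels in a set $S$ sum to at least $|S|-1$. We impose the same condition on their quadratic upper bounds.

\begin{defi}[Level-$t$ QCs]
For $2\le t\le K$, let $\mathcal Q_t$ be the set of tuples $Q=(Q_1,\dots,Q_K)$ of matrices in $\mathbb S^{n+1}$ such that
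\begin{align}\label{eq:qc}
\sum_{k\in S}Q_k\succeq(|S|-1)E,\qquad S\subseteq[K],\ 1\le|S|\le t.
\end{align}
Write $q_k(x)=\bar x^\top Q_k\bar x$ and
\begin{align}\label{eq:sdp}
\sdp_t(J)=\min_{Q\in\mathcal Q_t}J\big(\Tr(\Omega_1Q_1),\dots,\Tr(\Omega_KQ_K)\big).
\end{align}
\end{defi}

The singletons in \eqref{eq:qc} give $Q_k\succeq0$. Since $\Omega_k\succ0$, the sublevel sets in \eqref{eq:sdp} are compact and the minimum is attained.

\subsection{Exact Minimax Risk and Bayes Error}

\begin{thm}\label{thm:exact}
(a) Let $b\in\R^K$. There is a classifier with $\eps_k(h)\le b_k$ for all $k$ if and only if there is $Q\in\mathcal Q_K$ with $\Tr(\Omega_kQ_k)\le b_k$ for all $k$. Hence $\oran(J)=\sdp_K(J)$.

(b) The worst-case Bayes error is $B(\pi)=\sdp_K(J_\pi)$. It also equals
\begin{align}\label{eq:atoms}
\begin{aligned}
\max_{w_S\ge0,\ x_S\in\R^n}\ &\sum_S(|S|-1)\,w_S\\
\text{s.t.}\quad&\sum_{S\ni k}w_S\,\bar x_S\bar x_S^\top\preceq\pi_k\Omega_k,\quad k\in[K],
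\end{aligned}
\end{align}
where $S$ ranges over the subsets of $[K]$ with $|S|\ge2$. The value $B(\pi)$ is unchanged if the class distributions are restricted to finite mixtures of nondegenerate Gaussians.
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Thus the common-point construction of \cite{FriG12} becomes exact once each set of classes has its own point. Constraints indexed by sets of labels, and truncated rules such as \eqref{eq:rand} below, appear for general features in \cite{FatLAZ16,MazZP20}. An analogous decomposition over sets of classes is used for adversarial perturbations in \cite{GarJK23}. For quadratic features, \eqref{eq:psd} removes the quantifier over inputs without loss.

\subsection{Classifiers from Polynomial-Size SDPs}
The exact SDP has $2^K-1$ constraints. The next theorem bounds the cost of keeping only the small sets.

\begin{thm}\label{thm:approx}
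Let $2\le t\le K$ and $Q\in\mathcal Q_t$.

(a) The deterministic classifier that outputs the smallest index minimizing $q_k(x)$ satisfies $\eps_k(h)\le2\Tr(\Omega_kQ_k)$ for all $k$.

(b) Let $c_t=\frac{t(K-1)}{(t-1)K}$ and $p_k(x)=(1-c_tq_k(x))^+$. Then
\begin{align}\label{eq:rand}
h_k(x)=p_k(x)+\frac1K\Big(1-\sum_jp_j(x)\Big)
\end{align}
is a classifier with $\eps_k(h)\le c_t\Tr(\Omega_kQ_k)$ for all $k$.

Consequently, for either criterion,
\begin{gather}
\sdp_2(J)\le\oran(J)\le\odet(J)\le2\,\sdp_2(J),\label{eq:two}\\
\sdp_t(J)\le\oran(J)\le c_t\,\sdp_t(J).\label{eq:ct}
\end{gather}
\end{thm}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

Part (a) applies the threshold rounding for vertex cover \cite{Hoc82} at every input. Discarding large sets of classes has been used to compute lower bounds on adversarial risk \cite{DaiEtal23,GarJKW24}.

An optimal deterministic rule can also be taken to be piecewise linear.

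\begin{prop}[Pairwise hyperplanes suffice]\label{prop:ovo}
For every deterministic $h$ there are affine functions $a_{kj}=-a_{jk}$, $j\ne k$, with the following property. Any classifier $h'$ that outputs $k$ whenever $a_{kj}(x)>0$ for all $j\ne k$ satisfies $\eps_k(h')\le\eps_k(h)$ for all $k$.
\end{prop}
\begin{IEEEproof}
Proposition~\ref{prop:dual} gives $q_k\ge1-h_k\ge0$ with $\Tr(\Omega_kQ_k)=\eps_k(h)$. The sets $U_k=\{q_k<1\}$ are open and convex. They are disjoint because $h_k=1$ on $U_k$. Choose $a_{kj}$ positive on $U_k$ and negative on $U_j$, using a constant if one of the sets is empty. Then $h'_k=1$ on $U_k$, so $1-h'_k\le q_k$ everywhere.
\end{IEEEproof}

For $K=2$, this identifies $\odet(J_{\max})$ with the MPM error, in agreement with \cite{KitMN08}.

\subsection{Complexity}
Suppose that the moments and priors are rational, with total encoding length $L$. An algorithm has \emph{ratio} $\rho$ for a quantity if it returns a number between that quantity and $\rho$ times it.

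Program \eqref{eq:sdp} has $K$ matrix variables and at most $(K+1)^t$ linear matrix inequalities of order $n+1$. At level two there are $K(K+1)/2$ inequalities. The unit ball around $(2I,\dots,2I)$ is feasible. The optimal value is at most $1$, as $Q_k=E$ shows, so optimal points have norm at most $2^{\mathrm{poly}(L)}$. The value is at least $2^{-\mathrm{poly}(L)}$ because $\Tr Q_1+\Tr Q_2\ge1$. A nearly feasible point is made feasible by adding a small multiple of $I$ to each $Q_k$. The ellipsoid method \cite{GroLS88} therefore finds a feasible point with relative error $\gamma$ in time polynomial in $L$, $K^t$ and $\log(1/\gamma)$.

For $\delta\in(0,1)$, Theorem~\ref{thm:approx} now gives the following ratios, each with a classifier that attains the returned bound.
\begin{itemize}
\item Taking $t=2$ gives ratio $2+\delta$ for $\odet(J)$, in time polynomial in $L$ and $\log(1/\delta)$.
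\item Taking $t=\min\{K,1+\lceil2/\delta\rceil\}$ gives $c_t\le1+\delta/2$. This yields ratio $1+\delta$ for $\oran(J)$ and for $B(\pi)$, in time $L^{O(1/\delta)}$.
\end{itemize}

\subsection{Optimality of the Guarantees}
Let $J_{\mathrm{avg}}$ denote $J_\pi$ with uniform priors.

\begin{thm}\label{thm:hard}
The following hold even when every $\Sigma_k$ is diagonal and positive definite.

(a) For every constant $\rho<2$, attaining ratio $\rho$ for $\odet(J_{\max})$ is NP-hard.

(b) Under the Unique Games Conjecture, for every constant $\rho<2$, attaining ratio $\rho$ for $\odet(J_{\mathrm{avg}})$ is NP-hard. This remains true for the infimum over linear machines.

(c) Let $J$ be $J_{\max}$ or $J_{\mathrm{avg}}$. Unless $\mathrm P=\mathrm{NP}$, no algorithm attains ratio $1+\delta$ for $\oran(J)$ in time polynomial in $L$ and $1/\delta$. Under the Gap Exponential Time Hypothesis (Gap-ETH), none does so in time $F(\delta)L^{o(1/\delta)}$, for any function $F$. The same holds for the worst-case Bayes error.
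\end{thm}
\begin{IEEEproof}
Part (a) is proved in Appendix~\ref{app:sat}, and parts (b) and (c) in Appendix~\ref{app:graph}.
\end{IEEEproof}

The source of hardness in (a) is geometric. When two thin classes cross, a deterministic rule must misclassify the crossing point for one of them. These discrete choices accumulate within each class, and balancing them encodes a satisfiability problem.

\subsection{Extension to Inexact Moments}
The constraints \eqref{eq:qc} do not involve the moments. Suppose that \eqref{eq:sdp} is solved with estimates satisfying
\begin{align*}
(1+\gamma)^{-1}\Omega_k\preceq\widehat\Omega_k\preceq(1+\gamma)\Omega_k .
\end{align*}
Since $Q_k\succeq0$, the objective changes by at most a factor $1+\gamma$ at every feasible point. The classifiers of Theorem~\ref{thm:approx} are then within factors $2(1+\gamma)^2$ and $c_t(1+\gamma)^2$ of $\oran(J)$ for the true moments. The required accuracy $\gamma$ does not depend on how small the optimal error is.

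%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications}\label{sec:app}
We evaluate the two-class Bayes error explicitly and then examine two standard routes from binary to multiclass rules.

\subsection{Bayes Error for Two Classes}
For $K=2$, program \eqref{eq:atoms} has a single point. Since $\bar x^\top\Omega_k^{-1}\bar x=1+d_k(x)^2$, its constraints read $w(1+d_k(x)^2)\le\pi_k$. Therefore
\begin{align}\label{eq:binary}
B(\pi)=\max_{x\in\R^n}\ \min_{k=1,2}\ \frac{\pi_k}{1+d_k(x)^2}.
\end{align}
The MPM error is $1/(1+\kappa^2)$ with $\kappa=\min_x\max_kd_k(x)$ \cite{LanEBJ02}. For equal priors, the worst-case Bayes error is thus exactly half the MPM error, in every dimension. For $n=1$ and equal priors, \eqref{eq:binary} is equivalent to the total variation bound of Nishiyama \cite{Nis22}.

\subsection{Voting Among Binary Machines}
One can train an MPM for each pair of classes and output the class with the most wins. By Proposition~\ref{prop:ovo}, each binary error is at most $\odet(J_{\max})$. A union bound then shows that voting is within a factor $K-1$ of optimal. This order is attained, so the hyperplanes in Proposition~\ref{prop:ovo} must be chosen jointly.

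\begin{prop}\label{prop:vote}
For every $K\ge3$ there is an instance with $\odet(J_{\max})\le3/(K-1)$ on which voting among binary MPMs has $\max_k\eps_k(h)\ge1/5$.
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:examples}.
\end{IEEEproof}

\subsection{Linear Machines}
Using one affine score per class can lose an unbounded factor, however the scores are trained.

\begin{prop}\label{prop:linear}
For every $\eta>0$ there is an instance with $K=n=3$ and $\odet(J_{\max})\le\eta$ on which every linear machine has $\max_k\eps_k(h)\ge1/(1+\eta)$.
\end{prop}
\begin{IEEEproof}
Given in Appendix~\ref{app:examples}.
\end{IEEEproof}

On these two instances, the level-two deterministic classifier has error at most $6/(K-1)$ and $2\eta$, respectively.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions and Future Works}\label{sec:conc}
The worst-case Bayes error given class means and covariances is the value of an SDP. It admits a polynomial-time approximation scheme whose exponent has the optimal order under Gap-ETH. For deterministic classifiers, the approximation threshold of the multiclass MPM is exactly two unless $\mathrm P=\mathrm{NP}$, and pairwise QCs attain it.

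Our reductions use covariances that differ between classes, so the case of a shared covariance may admit a better ratio. It is also open how well the best linear machine can be approximated when the output must itself be a linear machine.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{APPENDIX}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of Proposition \ref{prop:dual} and Lemma \ref{lem:points}}\label{app:dual}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:dual}]
Taking expectations shows that the supremum is at most $\Tr(\Omega_kQ)$ for every feasible $Q$.

For the converse, let $\mathcal C$ be the cone of finite sums $\sum_iw_i\bar x_i\bar x_i^\top$ with $w_i\ge0$. It contains every positive definite matrix, because the uniform distribution on the $2n$ points $\mu\pm\sqrt n\,\Sigma^{1/2}e_i$ has mean $\mu$ and covariance $\Sigma$. For $M\in\mathcal C$, put
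\begin{align*}
\Psi(M)=\sup\Big\{\sum_iw_i\psi(x_i):\sum_iw_i\bar x_i\bar x_i^\top=M,\ w_i\ge0\Big\}.
\end{align*}
This function is concave and positively homogeneous. It is finite since $\sum_iw_i=\Tr(EM)$. It therefore has a supergradient $Q$ at the interior point $\Omega_k$. By homogeneity, $\Psi(M)\le\Tr(MQ)$ on $\mathcal C$, with equality at $\Omega_k$. Taking $M=\bar x\bar x^\top$ shows that $Q$ is feasible. Finally, $\Tr(\Omega_kQ)=\Psi(\Omega_k)\le\sup_{\mathbb P\in\mathcal P_k}\mathbb E_{\mathbb P}[\psi]$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:points}]
Put $s=\sum_is_i$. For an affine function $\phi(x)=\alpha+b^\top(x-\mu_k)$, the triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\sum_is_i\phi(z_i)^2&\le\big(|\alpha|\sqrt s+\sqrt{b^\top\Sigma_kb}\big)^2\\
&\le(1+s)(\alpha^2+b^\top\Sigma_kb).
\end{align*}
The last factor is the second moment of $\phi$ under class $k$. Hence $\sum_is_i\bar z_i\bar z_i^\top\preceq(1+s)\Omega_k$.

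Let $Q$ attain the minimum in Proposition~\ref{prop:dual} for $\psi=1-h_k$. Then $Q\succeq0$ by \eqref{eq:psd}, so
\begin{align*}
\sum_is_i(1-h_k(z_i))\le\sum_is_i\bar z_i^\top Q\bar z_i\le(1+s)\,\eps_k(h).
\end{align*}
For \eqref{eq:onepoint}, take one point with $s_1=1/\eta$.
\end{IEEEproof}

\subsection{Proofs of Theorems \ref{thm:exact} and \ref{thm:approx}}\label{app:main}

\emph{Step 1: From classifiers to QCs.}
Given $h$, Proposition~\ref{prop:dual} provides $q_k\ge1-h_k$ with $\Tr(\Omega_kQ_k)=\eps_k(h)$. For every nonempty $S$ and every $x$,
\begin{align*}
\sum_{k\in S}q_k(x)\ge|S|-\sum_{k\in S}h_k(x)\ge|S|-1 .
\end{align*}
By \eqref{eq:psd}, $Q\in\mathcal Q_K\subseteq\mathcal Q_t$. Thus $\sdp_t(J)\le\oran(J)$ for all $t$.

\emph{Step 2: Deterministic rounding.}
Let $Q\in\mathcal Q_t$. If the rule in Theorem~\ref{thm:approx}(a) outputs $j\ne k$ at $x$, then $2q_k(x)\ge q_k(x)+q_j(x)\ge1$. Since $q_k\ge0$, we have $1-h_k\le2q_k$ everywhere. Taking expectations proves Theorem~\ref{thm:approx}(a). With Step 1, this gives \eqref{eq:two}.

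\emph{Step 3: Randomized rounding.}
Fix $x$ and let $S=\{k:p_k(x)>0\}$. We claim that $c_t\sum_{k\in S}q_k(x)\ge|S|-1$. For $|S|\le t$, this follows from \eqref{eq:qc} and $c_t\ge1$. For $|S|>t$, averaging \eqref{eq:qc} over the $t$-element subsets of $S$ gives $\sum_{k\in S}q_k(x)\ge|S|(t-1)/t$. Hence
\begin{align*}
c_t\sum_{k\in S}q_k(x)\ge|S|\,\frac{K-1}{K}\ge|S|-1 .
\end{align*}
The claim says that $\sum_kp_k(x)\le1$, so \eqref{eq:rand} is a probability vector. Moreover, $1-h_k\le1-p_k\le c_tq_k$. This proves Theorem~\ref{thm:approx}(b) and \eqref{eq:ct}. Since $c_K=1$, Steps 1 and 3 also prove Theorem~\ref{thm:exact}(a).

\emph{Step 4: Least favorable distributions.}
Exchanging the supremum and infimum gives $B(\pi)\le\oran(J_\pi)=\sdp_K(J_\pi)$. Program \eqref{eq:sdp} is strictly feasible and bounded below. SDP duality therefore provides matrices $Z_S\succeq0$, indexed by the nonempty subsets of $[K]$, with
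\begin{gather*}
\sum_{S\ni k}Z_S=\pi_k\Omega_k,\\
\sum_S(|S|-1)\Tr(EZ_S)=\sdp_K(J_\pi).
\end{gather*}
Put $w_S=\Tr(EZ_S)$. If $w_S>0$, write the last column of $Z_S$ as $w_S\bar x_S$, and otherwise choose any $x_S$. A Schur complement gives $Z_S\succeq w_S\bar x_S\bar x_S^\top$. Dropping the singletons leaves a feasible point of \eqref{eq:atoms} with value $\sdp_K(J_\pi)$.

It remains to show that every feasible point of \eqref{eq:atoms} has value at most $B(\pi)$. Fix $\theta\in(0,1)$ and let $G_S=\mathcal N(x_S,\tau I)$. For sufficiently small $\tau>0$, each matrix
\begin{align*}
\pi_k\Omega_k-\theta\sum_{S\ni k}w_S\,\mathbb E_{G_S}[\bar x\bar x^\top]
\end{align*}
is positive definite. It is then the moment matrix of a positive multiple $\nu_k$ of a nondegenerate Gaussian. Thus
\begin{align*}
\mathbb P_k=\frac1{\pi_k}\Big(\nu_k+\theta\sum_{S\ni k}w_SG_S\Big)\in\mathcal P_k .
\end{align*}
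Under these Gaussian mixtures, every $h$ has prior-weighted error at least
\begin{align*}
\theta\sum_Sw_S\,\mathbb E_{G_S}\Big[\sum_{k\in S}(1-h_k)\Big]\ge\theta\sum_S(|S|-1)w_S .
\end{align*}
Letting $\theta\to1$ proves Theorem~\ref{thm:exact}(b). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hard}(a)}\label{app:sat}
We use the theorem of Austrin, Guruswami and H{\aa}stad \cite{AusGH17}. Fix an integer $g\ge1$ and put $r=2g+1$. Given a CNF formula with $r$ literals per clause, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item YES: some assignment makes at least $g$ literals true in every clause.
\item NO: the formula is unsatisfiable.
\end{itemize}
We allow repeated literals and write $m_{C,\ell}$ for the multiplicity of literal $\ell$ in clause $C$. Delete clauses that contain complementary literals, and keep only one of any clauses with the same set of literals. Both cases are preserved. Let $v(\ell)$ be the variable of $\ell$.

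\emph{Construction.}
An input is a pair $(y,\xi)$, with a coordinate $y_v$ for each variable and a coordinate $\xi_\ell$ for each literal. Let $n$ be the total dimension. Fix rational constants $s>0$ and $\theta\in(0,1/2)$, and put
\begin{align*}
a=(g+1)s,\qquad\tau=\theta^3a/n .
\end{align*}
There is one class for each variable and one for each clause, all with diagonal covariances.
\begin{itemize}
\item Class $v$ has mean $(e_v,0)$. Its variance is $\tau$ on every $y$-coordinate, $a$ on $\xi_v$ and $\xi_{\neg v}$, and $1$ on the other $\xi$-coordinates.
\item Class $C$ has mean $(0,\mathbf 1_C)$, where $\mathbf 1_C$ indicates its set of literals. Its variance is $m_{C,\ell}\,s$ on $y_{v(\ell)}$ for $\ell\in C$, and $\tau$ on all other coordinates.
\end{itemize}
Call the coordinates assigned variance $\tau$ \emph{pinned} for that class.

\emph{YES case.}
Fix an assignment as promised. For each class $k$, let $R_k$ consist of the inputs whose pinned coordinates are all at distance less than $\theta$ from their means and which also satisfy the following condition:
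\begin{itemize}
\item for class $v$: $\xi_\ell<1-\theta$, where $\ell$ is the true literal of $v$;
\item for class $C$: $y_{v(\ell)}<1-\theta$ for every false literal $\ell\in C$.
\end{itemize}
These regions are pairwise disjoint. Two variable classes are separated by their pinned $y$-coordinates, and two clause classes by their pinned $\xi$-coordinates. For classes $v$ and $C$ there are three cases.
\begin{itemize}
\item If $v$ does not occur in $C$, then $y_v>1-\theta$ on $R_v$ and $y_v<\theta$ on $R_C$.
\item If $v$ occurs through a false literal, then $y_v>1-\theta$ on $R_v$ and $y_v<1-\theta$ on $R_C$.
\item If $v$ occurs through a true literal $\ell$, then $\xi_\ell<1-\theta$ on $R_v$ and $\xi_\ell>1-\theta$ on $R_C$.
\end{itemize}

Output $k$ on $R_k$, and a fixed label elsewhere. A clause has at most $g+1$ false literals, counted with multiplicity. So for every class, the coordinates in the additional condition have mean zero and total variance at most $a$. Chebyshev's inequality and a union bound give
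\begin{align*}
\odet(J_{\max})&\le\frac{n\tau}{\theta^2}+\frac a{(1-\theta)^2}\\
&=a\big(\theta+(1-\theta)^{-2}\big)=:\alpha .
\end{align*}

\emph{NO case.}
Let $h$ be deterministic. For $\ell\in C$, consider the point
\begin{align*}
z_{C,\ell}=(e_{v(\ell)},\mathbf 1_C).
\end{align*}
Mark a literal $\ell$ if $h$ gives $z_{C,\ell}$ a label other than $v(\ell)$ for some clause $C\ni\ell$.

Suppose first that both literals of a variable $v$ are marked, by points $z_1$ and $z_2$. Let $u_i=\Sigma_v^{-1/2}(z_i-\mu_v)$. No clause contains complementary literals, so on the coordinates $(\xi_v,\xi_{\neg v})$ these two vectors are $(a^{-1/2},0)$ and $(0,a^{-1/2})$. On the remaining coordinates, each has squared norm at most $r$. Their Gram matrix is therefore at most $(a^{-1}+2r)I$, and so is $u_1u_1^\top+u_2u_2^\top$. Lemma~\ref{lem:points} with $s_1=s_2=a/(1+2ra)$ gives
\begin{align*}
\eps_v(h)\ge\frac{2a}{1+2(r+1)a}.
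\end{align*}

Otherwise, some assignment makes all marked literals true. It falsifies a clause $C$, which then contains no marked literal. Hence $h_C(z_{C,\ell})=0$ for every $\ell\in C$. The displacements $z_{C,\ell}-\mu_C=(e_{v(\ell)},0)$ are distinct unit coordinate vectors. Lemma~\ref{lem:points} with weights $m_{C,\ell}\,s$ gives
\begin{align*}
\eps_C(h)\ge\frac{rs}{1+rs}.
\end{align*}

Since $rs\le2a$, both alternatives imply
\begin{align*}
\odet(J_{\max})\ge\frac{rs}{1+2(r+1)a}=:\beta .
\end{align*}

\emph{The gap.}
As $s,\theta\to0$, the quotient $\beta/\alpha$ tends to $(2g+1)/(g+1)$. Given $\rho<2$, choose the constant $g$, and then the constants $s$ and $\theta$, so that $\beta>\rho\alpha$. The construction takes polynomial time, and ratio $\rho$ distinguishes the two cases. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:hard}(b) and (c)}\label{app:graph}

\emph{An instance from a graph.}
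Let $H$ be a graph on $K$ vertices, and let $\eta\in(0,1)$ be rational. Take $n=K$ and $\mu_k=e_k$. The covariance $\Sigma_k$ is diagonal. Its entries are $K/\eta$ at the neighbors of $k$, and $\eta/(4K)$ at all other coordinates, including $k$. Let $R_k$ be the set on which each coordinate of the second kind is at distance less than $1/2$ from its mean. Three facts follow.
\begin{itemize}
\item[(G1)] $\mathbb P(R_k)\ge1-\eta$ for all $\mathbb P\in\mathcal P_k$, by Chebyshev's inequality.
\item[(G2)] If $j\ne k$ are not adjacent, then $R_j\cap R_k=\emptyset$, because $x_k>1/2$ on $R_k$ and $x_k<1/2$ on $R_j$.
\item[(G3)] If $S$ is a clique containing $k$, then $d_k(\mathbf 1_S)^2\le\eta$. By \eqref{eq:onepoint}, $\eps_k(h)\ge(1-h_k(\mathbf 1_S))/(1+\eta)$.
\end{itemize}

\begin{IEEEproof}[Proof of (b)]
Let $\mathrm{vc}\ge1$ be the minimum size of a vertex cover of $H$. Under the Unique Games Conjecture, approximating $\mathrm{vc}$ within any constant below $2$ is NP-hard \cite{KhoR08}.

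If $h$ is deterministic, applying (G3) to each edge shows that $\{k:\eps_k(h)\ge1/(1+\eta)\}$ is a vertex cover. Conversely, let $A$ be a maximum independent set. Consider the linear machine with scores $f_k(x)=x_k$ for $k\in A$ and $f_k=0$ otherwise. It outputs $k$ on $R_k$ for each $k\in A$. By (G1), both $\odet(J_{\mathrm{avg}})$ and the infimum over linear machines lie in
\begin{align*}
\Big[\frac{\mathrm{vc}}{K(1+\eta)},\ \frac{\mathrm{vc}}K+\eta\Big].
\end{align*}
With $\eta=\gamma/K$, ratio $\rho$ for either quantity yields ratio $\rho(1+\gamma)^2$ for $\mathrm{vc}$. This is below $2$ for a small constant $\gamma>0$.
\end{IEEEproof}

For part (c), we need a graph whose maximum cliques cover the vertices evenly. The idea of embedding a graph in a circulant through a sequence with distinct sums is due to Codenotti, Gerace and Vigna \cite{CodGV98}. We prove the version that we need. Let $\omega$ denote the clique number.

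\begin{lem}\label{lem:circ}
From a graph $G$ on $[N]$, one can construct in polynomial time a translation-invariant graph $H$ on $\mathbb Z_K$ with $K=O(N^7)$ and $\omega(H)=\omega(G)$.
\end{lem}
\begin{IEEEproof}
Put $M=3N^2+1$, $\lambda_u=u+Mu^2+M^2u^3$ for $u\in[N]$, and $K=3\lambda_N+1$. The residue of $\lambda_a+\lambda_b+\lambda_c$ modulo $K$ determines the sum itself. Its expansion in base $M$ determines the first three power sums of $a,b,c$, and hence the multiset $\{a,b,c\}$. Adding a common term shows that sums of two elements also determine their indices.

Join two residues in $H$ if their difference is $\lambda_a-\lambda_b$ for an edge $ab$ of $G$, taken in either order. The map $u\mapsto\lambda_u$ shows that $\omega(H)\ge\omega(G)$.

Conversely, translate a clique of $H$ so that it contains $0$. Each other element is $\lambda_a-\lambda_b$ for an ordered edge $(a,b)$. For two such elements $(a,b)$ and $(a',b')$, adjacency gives an equality of multisets
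\begin{align*}
\{a,b',d\}=\{b,a',c\}
\end{align*}
for some edge $cd$. If $a\ne a'$ and $b\ne b'$, then two entries on the left lie outside $\{b,a'\}$, whereas at most one on the right does. So any two of the ordered edges agree in their first or their second entry.

If two distinct pairs share their first entry, any third pair must share it as well, since it cannot match both second entries. The same holds with the entries exchanged. Thus all the pairs share one entry in the same position, say $(a_i,b)$; the other case follows by negating the clique. Adjacency now gives $\lambda_{a_i}-\lambda_{a_j}\equiv\lambda_c-\lambda_d$ for an edge $cd$, which forces $(a_i,a_j)=(c,d)$. Therefore $b$ and the $a_i$ form a clique of the same size in $G$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (c)]
Given $G$, take $H$ from Lemma~\ref{lem:circ} and form the instance above. Write $\omega=\omega(G)$.

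By (G2), the set $\{k:x\in R_k\}$ is a clique for every $x$. Output a uniformly random element of this set, or a fixed label if it is empty. Then $h_k\ge1/\omega$ on $R_k$, so (G1) gives $\eps_k(h)\le1-1/\omega+\eta$ for all $k$.

For a lower bound, let $S$ be a maximum clique of $H$ and let $h$ be any classifier. Applying (G3) to the translate $S+u$ gives
\begin{align*}
\sum_{k\in S+u}\eps_k(h)\ge\frac{\omega-1}{1+\eta}.
\end{align*}
Sum over $u\in\mathbb Z_K$. Each class is counted $\omega$ times, so $J_{\mathrm{avg}}(\eps(h))\ge(1-1/\omega)/(1+\eta)$. For both criteria, we conclude that
\begin{align*}
\big|\oran(J)-(1-1/\omega)\big|\le\eta .
\end{align*}
Set $\eta=\delta$. Since $\oran(J)\le1$, an algorithm with ratio $1+\delta$ returns a number in
\begin{align}\label{eq:interval}
[\,1-1/\omega-\delta,\ 1-1/\omega+2\delta\,].
\end{align}

For $\delta=1/(4N^2)$, these intervals are disjoint for distinct $\omega\in[N]$. An algorithm polynomial in $L$ and $1/\delta$ would therefore compute the clique number in polynomial time.

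For the second claim, we use the following theorem of Chalermsook et al.\ \cite{ChaEtal20}. Under Gap-ETH, there are constants $c,r_0>0$ such that, for all integers $r'\ge r\ge r_0$, no algorithm distinguishes $\omega(G)\ge r'$ from $\omega(G)<r$ in time $O_{r,r'}(N^{cr})$. Take $r'=2r$ and $\delta=1/(8r)$. The intervals \eqref{eq:interval} separate the two cases, because $3\delta<1/(2r)$. For $N\ge r$, we have $L=N^{O(1)}$ with an absolute exponent. Running time $F(\delta)L^{o(1/\delta)}$ would thus be $O_r(N^{o(r)})$, a contradiction for large $r$.

The statement for the Bayes error follows from Theorem~\ref{thm:exact}.
\end{IEEEproof}

\subsection{Proofs of Propositions \ref{prop:vote} and \ref{prop:linear}}\label{app:examples}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:vote}]
Put $m=K-1$, $n=2m$ and $s=1/m$, and let $\tau>0$ be small. Number the classes $0,\dots,m$ and use diagonal covariances. Class $0$ has mean $0$, variance $s$ on coordinates $1,\dots,m$, and variance $\tau$ elsewhere. Class $i\in[m]$ has mean $e_i+e_{m+i}$, variance $2s$ on coordinate $m+i$, and variance $\tau$ elsewhere.

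The regions
\begin{align*}
R_0&=\{x_{m+i}<0.1\ \ \forall i\in[m]\},\\
R_i&=\{x_{m+i}>0.1,\ x_i>x_j\ \ \forall j\in[m]\setminus\{i\}\}
\end{align*}
are disjoint. By Chebyshev's inequality, they give errors at most $2s/0.81+O(m\tau)$. This is at most $3s$ for small $\tau$.

The MPM for a pair $(j,k)$ uses the unique minimizer $w$ of
\begin{align*}
\|\Sigma_j^{1/2}w\|+\|\Sigma_k^{1/2}w\|\quad\text{subject to}\quad w^\top(\mu_j-\mu_k)=1 .
\end{align*}
It prefers $j$ when $w^\top(x-\mu_k)$ exceeds $\|\Sigma_k^{1/2}w\|$ divided by the minimum value \cite{LanEBJ02}. With diagonal covariances, $w$ vanishes off the support of $\mu_j-\mu_k$.

For the pair $(i,0)$, the objective decreases as $\tau\to0$ to $\sqrt s\,|w_i|+\sqrt{2s}\,|w_{m+i}|$, subject to $w_i+w_{m+i}=1$. Hence $w\to e_i$, and the rule tends to $x_i>1$.

For $i,j\in[m]$, symmetry gives $w=\alpha(e_i-e_j)+\beta(e_{m+i}-e_{m+j})$ with $\alpha+\beta=1/2$, and the rule is $w^\top x>0$. The objective is $O(\sqrt\tau)$ at $\beta=0$ and is always at least $\sqrt{2s}\,|\beta|$. Hence $\beta\to0$, and the rule tends to $x_i>x_j$.

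For small $\tau$, class $i$ therefore wins all its comparisons at the point $2e_i$, and voting outputs $i$ there. Lemma~\ref{lem:points} for class $0$, with points $2e_i$ and weights $s/4$, gives $\eps_0(h)\ge1/5$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:linear}]
Take $\mu_1=e_3$, $\mu_2=e_1$ and $\mu_3=e_2$. Let $\Sigma_k$ be diagonal, with entry $9/\eta$ at coordinate $k$ and $\eta/8$ at the other two. Let $R_k$ be the set on which those other two coordinates are at distance less than $1/2$ from their means. Coordinate $3$ separates $R_1$ from $R_2$, coordinate $1$ separates $R_2$ from $R_3$, and coordinate $2$ separates $R_3$ from $R_1$. Chebyshev's inequality gives $\odet(J_{\max})\le\eta$.

Suppose that a linear machine has all errors below $1/(1+\eta)$. By \eqref{eq:onepoint}, it outputs $k$ at both points $\mu_k\pm3e_k$. Let $u$ be the gradient of $\phi=f_1-f_2$. Then $\phi(\mu_1)\ge3|u_1|$ and $\phi(\mu_2)\le-3|u_2|$. Subtracting gives $u_3-u_1\ge3(|u_1|+|u_2|)$, and so
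\begin{align*}
u_3\ge2(|u_1|+|u_2|).
\end{align*}
Also $u\ne0$, since otherwise $f_1\equiv f_2$ and label $2$ would never be output. Thus $u_3>|u_1|+|u_2|$.

By the same argument, the gradients of $f_2-f_3$ and $f_3-f_1$ are strictly dominated by their first and second coordinates, respectively. The three gradients are therefore the rows of a strictly diagonally dominant matrix, and so are linearly independent. This contradicts the fact that they sum to zero.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
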